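# JUMP REGRESSION WITH MISSING COVARIATES AND NO POSITIVITY: COMPLETE-DATA RATES FOR LIGHT-TAILED QUASI-ANALYTIC ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted estimators for regression with missing covariates require a positive selection probability at every value of the response. We allow this probability to be an unknown measurable function of the response, which may vanish outside a short interval. Only the overall proportion of complete cases is bounded below. The regression function is bounded and puts polynomial mass near its infimum. The error is independent of the covariate and has an unknown density with an exponential moment. Its characteristic function is $O(e^{-\omega(|t|)})$, where $\omega$ is a given nondecreasing function growing faster than $t^{2/3}$.

When $\int_1^\infty\omega(t)t^{-2}dt=\infty$, we bound the distance between full-data laws by any power less than one of the distance between observed-data laws. Every such regression class with metric entropy $O(\rho^{-b})$ can then be estimated at the complete-data rate $n^{-1/(2+b)}$. For piecewise $\beta$-Hölder curves, $\beta\ge1$, with separated jumps of nonvanishing size and a design density bounded above and below, we estimate the jump locations at rate $n^{-1}$ and the jump magnitudes at rate $n^{-\beta/(2\beta+1)}$. When the integral converges, a jump need not be identifiable. If the responses of the incomplete cases are discarded, the best rate for a large jump can be slower than an arbitrarily small power of $n$, even with a known selection probability.

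**Mathematics Subject Classification.** 62G08, 62D10, 62C20, 26E10.

**Keywords and phrases:** Jump regression, missing at random, positivity, quasi-analytic class, minimax rate.

## 1. Introduction

Consider the regression model

$$Y=g(X)+\varepsilon, \tag{1.1}$$

where $g$ is unknown and the error $\varepsilon$ is independent of $X$, with mean zero and unknown density $f$. In image analysis, quality control and economics, $g$ often has jumps, and their number, locations and magnitudes are the main objects of interest (Qiu [1]).

With complete data the problem is well understood. Korostelev [2] and Korostelev and Tsybakov [3] obtained minimax rates for discontinuous curves and surfaces. Müller [4] estimated jumps with one-sided kernels, and Gijbels *et al.* [5] proposed a local linear estimator that preserves them.

Suppose now that $Y$ is always recorded, while $X$ is recorded only when an indicator $\delta$ equals one. We assume that $X$ is missing at random (MAR):

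$$\mathbb P(\delta=1\mid X,Y)=\pi(Y). \tag{1.2}$$

The usual remedy gives each complete case the weight $1/\pi(Y)$; see Robins *et al.* [6] and Wang *et al.* [7]. Efromovich [8] obtained minimax rates for smooth $g$, and Zou *et al.* [9] studied nonparametric maximum likelihood under general MAR patterns. These works rely on positivity of the selection probability.

Rabhi, Allal and Kadiri [10] brought the two subjects together by weighting the estimator of [5]. Their main theorems take $\pi$ to be known or parametric, and bounded away from zero. They leave the theory for nonparametric $\pi$ open, and they point out that their regression step loses information by ignoring the incomplete cases.

Positivity is a serious restriction. A nonconstant logistic $\pi$ is not bounded away from zero when the errors are normal. Two-phase studies often measure $X$ only for a chosen range of responses. Zero selection probabilities can be handled when the law of $Y$ given $X$ is parametric (Chatterjee *et al.* [11], Che *et al.* [12]). The closest nonparametric results concern truncated regression, where Lewbel and Linton [13] and Chen [14] allow an unknown error law, with selection on a known half-line. Kouridakis *et al.* [15] allow an unknown selection set in a linear model with normal errors.

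Jumps create a particular difficulty. Suppose that $X$ is seen only when $|Y|\le1$, and that $g$ jumps from $-d/2$ to $d/2$ with $d>2$. The complete cases on the two sides of the jump reveal two disjoint pieces of $f$, and $d$ is the distance between these pieces. To find $d$ one has to extrapolate $f$ across a gap. Even for analytic functions, extrapolation generally loses a power of the accuracy (Demanet and Townsend [16]). The guarantees of Daskalakis *et al.* [17] for truncated densities also lose a power that depends on the observation set.

We show that the incomplete cases remove this loss. We assume a light-tailed error with a rapidly decreasing characteristic function, a bounded $g$ with some mass near its infimum, and a positive proportion of complete cases; see (A1)–(A4) below. The results are as follows.

1. If the error class is quasi-analytic, the observed law determines the full law with Hölder exponent arbitrarily close to one. This holds uniformly in $\pi$, on any covariate space, and with no smoothness of $g$ (Theorem 2.2 and Corollary 2.3).
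2. Under the same conditions, every regression class of polynomial entropy is estimated at the rate that its entropy gives with complete data (Theorem 2.5). Separated jumps of nonvanishing size in a piecewise smooth curve are also recovered at the complete-data rates (Theorem 2.6). The estimators do not estimate $\pi$.
3. On our scale of error classes, quasi-analyticity is necessary: without it, identification can fail (Theorem 2.7).
4. The incomplete cases are necessary as well. For a jump much wider than the observation window, discarding their responses costs a power of $n$ (Theorem 2.8).

Several of our tools are classical. Quasi-analytic classes have been used for identification in random coefficient models by Gaillac and Gautier [18]. Division by a Fourier transform through a minimum modulus bound comes from the theory of convolution equations (Ehrenpreis [19]). The compactness and uniqueness argument is familiar in control theory (Bardos *et al.* [20]). What is new here is the use of the marginal law of $Y$ to make the continuation problem almost Lipschitz stable.

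Section 2 presents the estimators and the main results. Section 3 works out examples, and Section 4 concludes. The proofs are in Appendix A.

## 2. Methodology and main results

### 2.1. Notation and assumptions

The covariate takes values in a measurable space $\mathcal X$ and has unknown law $\Lambda$. We observe $n$ independent copies of $(Y,\delta)$, together with $X$ when $\delta=1$. A full-data law is a triple $P=(\Lambda,g,f)$. For measurable $E\subset\mathcal X$, put

$$p_E(y)=\int_E f(y-g(x))\,\Lambda(dx),\qquad p=p_{\mathcal X}.$$

Thus $p$ is the density of $Y$. Objects belonging to another triple $\tilde P$ carry a tilde. We write $\mathcal FH(z)=\int e^{izy}H(y)\,dy$.

Fix positive constants $a,B,M,c_0,\ell$. Throughout the paper, $\omega:[0,\infty)\to[0,\infty)$ is a fixed nondecreasing function with $\omega(t)/t^{2/3}\to\infty$. We use the following assumptions.

**(A1)** The density $f$ belongs to the class $\mathcal E=\mathcal E(\omega,a,B)$ defined by

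$$\int yf(y)\,dy=0,\qquad \int e^{a|y|}f(y)\,dy\le B,\qquad |\mathcal Ff(t)|\le Be^{-\omega(|t|)}\quad(t\in\mathbb R).$$

**(A2)** The class is quasi-analytic, that is, $\int_1^\infty\omega(t)t^{-2}dt=\infty$.

**(A3)** We have $|g|\le M$. With $\theta_*$ the essential infimum of $g$ under $\Lambda$,

$$\Lambda\{g\le\theta_*+s\}\ge c_0s^\ell\qquad(0<s\le1).$$

**(A4)** The function $\pi:\mathbb R\to[0,1]$ is measurable, and $\mathbb P(\delta=1)\ge c_0$.

The letters $c,C$ denote positive constants. In the upper bounds they depend only on $\omega$, on the constants in the hypotheses, and on the exponent $\kappa$ where one occurs.

**Remark 2.1.** With $\omega(t)=\lambda t$ and suitable constants, (A1) and (A2) cover centered normal, logistic and Gumbel errors. They also cover any centered error that has an exponential moment and an independent normal component. The choice $\omega(t)=t/\log(e+t)$ admits nonanalytic densities. Laplace and Student errors are not covered.

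Condition (A3) holds, for example, if $g$ is Hölder continuous on an interval adjoining a point where its infimum is approached, and the design density is bounded below there. By symmetry, the infimum may be replaced by the supremum.

### 2.2. Stability of the full-data law

For a class $\mathcal C$ of measurable subsets of $\mathcal X$, define the discrepancy of a candidate $\tilde P$ by

$$\eta_{\mathcal C}(\tilde P)=\sup_y\Big|\mathbb P(Y\le y)-\int_{-\infty}^y\tilde p\Big|+\sup_{E\in\mathcal C,\,y}\Big|\mathbb E\big[\delta\,1\{Y\le y\}\big(\tilde p(Y)1_E(X)-\tilde p_E(Y)\big)\big]\Big|. \tag{2.1}$$

Both terms depend only on the observed law and on $\tilde P$. The expectation in the second term is

$$\int_{-\infty}^y\pi\,(\tilde p\,p_E-p\,\tilde p_E). \tag{2.2}$$

It vanishes at $\tilde P=P$, whatever $\pi$ is.

Suppose that $\mathcal C$ contains $\emptyset$ and $\mathcal X$ and is closed under intersection. Given a constant $V$, call a function $u$ *$\mathcal C$-regular* if $u=\chi_1-\chi_2$, where $0\le\chi_i\le V$ and all level sets $\{\chi_i>t\}$ belong to $\mathcal C$. Functions of bounded variation are regular for the class of intervals. Bounded measurable functions are regular for the class of all measurable sets.

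**Theorem 2.2.** *Assume (A1)–(A4). Let $\tilde P$ satisfy $\tilde f\in\mathcal E$ and $|\tilde g|\le M$. Suppose that there are $\mathcal C$-regular functions $u,\tilde u$ with*

$$\|g-u\|_{L^2(\Lambda)}\le\rho,\qquad\|\tilde g-\tilde u\|_{L^2(\tilde\Lambda)}\le\rho.$$

*Then, for every $\kappa\in(0,1)$,*

$$\|\tilde f-f\|_\infty+\|\tilde f'-f'\|_\infty+\|\tilde p-p\|_\infty+\sup_{E\in\mathcal C}\int(1+|y|)\,|\tilde p_E-p_E|\,dy\le C\big\{\rho^2+\eta_{\mathcal C}(\tilde P)^{1-\kappa}\big\}.$$

**Corollary 2.3.** *Assume (A1)–(A4). Let $\tilde f\in\mathcal E$ and $|\tilde g|\le M$, and let $\tilde\Lambda$ and $\tilde\pi$ be arbitrary. Write $O$ and $\tilde O$ for the laws of one observation under $(P,\pi)$ and $(\tilde P,\tilde\pi)$. Then, for every $\kappa\in(0,1)$, the total variation distances satisfy*

$$d_{\rm TV}(P,\tilde P)\le C\,d_{\rm TV}(O,\tilde O)^{1-\kappa}.$$

The mechanism is as follows. Suppose that $(\Lambda,g)$ is perturbed by an amount $\Delta$. Since the law of $Y$ is observed, $f$ must change so as to compensate. This forces the change in $f$ to be of order $\Delta$ *in a quasi-analytic norm*. After division by $\Delta$, the perturbations therefore lie in a compact family, and no nonzero member of that family vanishes on the selection set. Without the marginal law, only the perturbations themselves are known to lie in such a family, and their size on the selection set can be far smaller than $\Delta$.

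### 2.3. Estimation of the error density and the joint law

Let $\mathcal P$ be a class of pairs $(\Lambda,g)$ satisfying (A3), and suppose that it contains the true pair. Let $\mathcal T$ be a class of test sets containing $\mathcal X$. Denote by $Q_n(\tilde P)$ the expression $\eta_{\mathcal T}(\tilde P)$ with $\mathbb P$ and $\mathbb E$ replaced by sample averages. Choose $\hat P\in\mathcal P\times\mathcal E$ such that

$$Q_n(\hat P)\le\inf_{\mathcal P\times\mathcal E}Q_n+n^{-1}. \tag{2.3}$$

Write $\hat f$, $\hat p$ and $\hat p_E$ for the corresponding densities.

**Theorem 2.4.** *Assume (A1)–(A4). Let $\mathcal X=[0,1]$, let the functions $g$ in $\mathcal P$ have uniformly bounded variation, and let $\mathcal T$ be the class of intervals. Then, for every $\kappa\in(0,1)$,*

$$\mathbb E\Big[\|\hat f-f\|_\infty+\sup_{E\in\mathcal T}\int(1+|y|)\,|\hat p_E-p_E|\,dy\Big]^2\le Cn^{-1+\kappa}.$$

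In particular, the joint distribution function of $(X,Y)$ is estimated uniformly at almost the root-$n$ rate. This includes the responses for which no covariate is ever seen.

### 2.4. Estimation of the regression function

For $|\theta|\le M$, define

$$G_\theta(y)=\int_{-\infty}^yf(t-\theta)\pi(t)p(t)\,dt,\qquad q(\theta)=G_\theta(\infty),\qquad\Gamma_\theta=G_\theta/q(\theta).$$

This integral can be read in two ways:

$$G_\theta(y)=\mathbb E\big[\delta f(Y-\theta)1\{Y\le y\}\big],\qquad G_{g(X)}(y)=\mathbb E\big[\delta p(Y)1\{Y\le y\}\mid X\big]. \tag{2.4}$$

By the second identity, the complete cases at $X=x$, weighted by $W=\delta p(Y)$, have response distribution $\Gamma_{g(x)}$. By the first, the curve $\theta\mapsto\Gamma_\theta$ can be estimated without reference to $\pi$. With the convention $0/0=0$, set

$$\hat W_i=\delta_i\hat p(Y_i),\qquad\hat\Gamma_\theta(y)=\frac{\sum_i\delta_i\hat f(Y_i-\theta)1\{Y_i\le y\}}{\sum_i\delta_i\hat f(Y_i-\theta)}. \tag{2.5}$$

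The covariate space is again arbitrary, and we assume only an entropy bound.

**(A5)** There are $A,b>0$ with the following property. For each $\rho\in(0,1]$ there is a finite set $\mathcal G_\rho$ of measurable functions bounded by $M$, with $\log|\mathcal G_\rho|\le A\rho^{-b}$, such that for every $(\Lambda,g)\in\mathcal P$ some member of $\mathcal G_\rho$ is within $\rho$ of $g$ in $L^2(\Lambda)$.

Put $r_n=n^{-1/(2+b)}$ and $\rho_n=r_n^{1/2}$. Compute (2.3) with $\mathcal T$ consisting of the sets $\{u\in I,\ u'\in I'\}$, where $u,u'\in\mathcal G_{\rho_n}$ and $I,I'$ are intervals. Test sets built from pairs of net elements go back to Yatracos [21]. Let $\|\cdot\|_\gamma$ be the $L^2$ norm for the standard normal law, and define

$$\hat g\in\arg\min_{u\in\mathcal G_{r_n}}\ \sum_{i:\,\delta_i=1}\hat W_i\,\big\|1\{Y_i\le\cdot\}-\hat\Gamma_{u(X_i)}\big\|_\gamma^2. \tag{2.6}$$

**Theorem 2.5.** *Under (A1)–(A5),*

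$$\mathbb E\|\hat g-g\|_{L^2(\Lambda)}^2\le Cn^{-2/(2+b)},$$

*uniformly over $(\Lambda,g)\in\mathcal P$, $f\in\mathcal E$ and all $\pi$ satisfying (A4).*

The loss $\kappa$ has disappeared from this rate, and there is no logarithmic factor. If the entropy for some fixed design is of exact order $\rho^{-b}$, then $n^{-2/(2+b)}$ is the minimax rate with complete data and known normal errors (Yang and Barron [22]). For such classes the theorem is optimal whenever $\mathcal E$ contains a normal density.

### 2.5. Jump detection and jump-preserving estimation

We now turn to the jump structure. Fix $\beta\ge1$.

**(A6)** The space $\mathcal X$ is $[0,1]$, and $\Lambda$ has a density between $c_0$ and $1/c_0$. There are unknown $J\ge0$ and points $0=s_0<s_1<\dots<s_{J+1}=1$ with $s_{j+1}-s_j\ge c_0$. The function $g$ is right-continuous, and its $\beta$-Hölder norm on each piece is at most $M$. The jumps $d_j=g(s_j)-g(s_j-)$, $1\le j\le J$, satisfy $|d_j|\ge c_0$.

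The Hölder norm includes the suprema of $g$ and of its derivatives of order less than $\beta$. Condition (A6) implies bounded variation. It also implies (A3), with $\ell=1$ and a smaller constant. We compute (2.5) from the estimator of Theorem 2.4 and proceed in three steps. The first two compare empirical distributions, as in Dümbgen [23].

*Step 1: detection.* Divide $[0,1]$ into $k_n=\lceil n^{1/4}\rceil$ equal cells $I_k$, closed on the left. Let $\hat F_k$ be the empirical distribution function of the complete-case responses with $X_i\in I_k$. Flag $k\in\{2,\dots,k_n-1\}$ if

$$\|\hat F_{k-1}-\hat F_{k+1}\|_\infty>1/\log n.$$

Let $\hat J$ be the number of maximal runs of consecutive flagged indices.

*Step 2: location.* For a run $k_1,\dots,k_2$, let $R$ be the union of its cells. Choose $y^*$ to maximize $|\hat F_{k_1-1}-\hat F_{k_2+1}|$. Let $\sigma$ be the sign of this difference at $y^*$, and let $\mu^*$ be the average of the two values. Estimate the jump location by a maximizer, over the closure of $R$, of

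$$S(s)=\sigma\sum_i\delta_i1\{X_i\in R,\ X_i<s\}\big(1\{Y_i\le y^*\}-\mu^*\big).$$

Call these estimates $\hat s_1<\dots<\hat s_{\hat J}$, and put $\hat s_0=0$ and $\hat s_{\hat J+1}=1$.

*Step 3: curve and magnitudes.* Let $h=n^{-1/(2\beta+1)}$. For $x\in[\hat s_j,\hat s_{j+1})$, let $I$ be the closed subinterval of $[\hat s_j,\hat s_{j+1}]$ of length $h$ whose center is nearest to $x$. For each $y$, fit a polynomial of degree $\lceil\beta\rceil-1$ to the points $(X_i,1\{Y_i\le y\})$ with $X_i\in I$, by least squares with weights $\hat W_i$. Denote its value at $x$ by $\hat A_x(y)$. Let $\check g(x)$ minimize $\|\hat A_x-\hat\Gamma_\theta\|_\gamma$ over a grid in $[-M,M]$ of mesh at most $1/n$.

Finally, let $\hat d_j$ be the estimate at $\hat s_j$ computed with $I=[\hat s_j,\hat s_j+h]$, minus the estimate computed with $I=[\hat s_j-h,\hat s_j]$. Any undefined quantity is set to zero.

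**Theorem 2.6.** *Under (A1), (A2), (A4) and (A6), we have $\mathbb P(\hat J=J)\to1$. On this event,*

$$\max_j|\hat s_j-s_j|=O_{\mathbb P}(n^{-1}),\qquad\max_j|\hat d_j-d_j|+\|\check g-g\|_{L^2[0,1]}=O_{\mathbb P}\big(n^{-\beta/(2\beta+1)}\big).$$

*These statements hold uniformly over all $(\Lambda,g,f,\pi)$ satisfying the assumptions.*

These are the minimax rates for complete data with known normal errors. Indeed, moving a jump by $c/n$, or adding next to it a one-sided bump of width $h$ and height $ch^\beta$, gives Kullback–Leibler divergence $O(1/n)$ per observation.

### 2.6. Necessity of quasi-analyticity and of the incomplete cases

Both lower bounds use the simplest jump model. Let $X$ be uniform on $[0,1]$, and put

$$g_d(x)=d\,\big(1\{x\ge1/2\}-1/2\big). \tag{2.7}$$

Fix any $\pi$ that vanishes outside $[-1,1]$ and is not zero almost everywhere. The design, the jump location and $\pi$ may all be known.

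**Theorem 2.7.** *Suppose that $\int_1^\infty\omega(t)t^{-2}dt<\infty$. For any $d,\tilde d\in\mathbb R$ and $a>0$, there are $B<\infty$ and $f,\tilde f\in\mathcal E(\omega,a,B)$ such that $(g_d,f)$ and $(g_{\tilde d},\tilde f)$ give the same observed law, with $\mathbb P(\delta=1)>0$.*

Taking $\tilde d=0$ shows that even the presence of a jump can be unidentifiable. These models satisfy all our other assumptions for suitable constants. Hence, for a given $\omega$, the conclusions of Theorems 2.4–2.6 hold for all values of the constants if and only if (A2) holds.

**Theorem 2.8.** *Suppose that $\omega(t)\le\lambda t+O(1)$ for some $\lambda>0$, and that $\mathcal E(\omega,a,B/2)$ contains the standard normal density. Let $d_0>2$ and $\kappa>2\lambda^2/(d_0-2)^2$. Then*

$$\liminf_{n\to\infty}\ \inf_{\hat d}\ \sup_{d\in[d_0,d_0+1],\ f\in\mathcal E(\omega,a,B)}\mathbb P\big(|\hat d-d|\ge n^{-\kappa}\big)\ge\frac12,$$

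*where the infimum is over all estimators based on $(\delta_i,\delta_iX_i,\delta_iY_i)_{i\le n}$.*

This bound covers every method that weights the complete cases using the known $\pi$, as well as every method based on their conditional likelihood.

## 3. Examples

This section gives consequences of the theorems. We report no simulations.

**A curve with two jumps.** The main simulation model of [10] has a uniform design, normal errors, a piecewise quadratic $g$ with jumps at $0.3$ and $0.7$, and a logistic $\pi$. This $\pi$ is not bounded away from zero, but (A1), (A2), (A4) and (A6) hold. With $\beta=2$, Theorem 2.6 gives the rate $n^{-1}$ for the locations and $n^{-2/5}$ for the magnitudes and the curve. The rates are unchanged if $\pi$ is replaced by the indicator of any fixed set of positive Lebesgue measure.

**A surface with an edge.** Let $\mathcal X=[0,1]^2$, with a design density bounded above and below. Suppose that $g$ agrees with a member of a $\beta$-Hölder ball on each side of a curve $x_2=\psi(x_1)$. Let $\psi$ take values in $[1/4,3/4]$ and range over a $\beta_1$-Hölder ball, with $\beta,\beta_1\ge1$. Then (A3) holds with $\ell=2$, and (A5) holds with $b=2/\beta_*$, where $\beta_*=\min(\beta,\beta_1)$. Under (A1), (A2) and (A4), Theorem 2.5 gives squared risk $O(n^{-\beta_*/(\beta_*+1)})$.

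**A jump wider than the window.** Take (2.7) with $\pi=1_{[-1,1]}$, $d\in[12,13]$ and $\omega(t)=t$. Since

$$d=2\int y\,\big(p_{[1/2,1]}-p_{[0,1/2)}\big)(y)\,dy,$$

Theorem 2.4 estimates $d$ with any rate exponent below $1/2$. By Theorem 2.8, no exponent above $1/50$ is attainable from the complete cases alone. If $\omega(t)=t/\log(e+t)$, Theorem 2.8 applies with every $\lambda>0$. The complete cases then give no polynomial rate, while the whole sample still gives every exponent below $1/2$.

## 4. Conclusion

For independent, light-tailed, quasi-analytic errors, and under (A3) and (A4), nonparametric regression with MAR covariates needs neither positivity nor a model for $\pi$. The complete-data rates remain attainable for classes of polynomial entropy and for separated jumps. Quasi-analyticity is the exact threshold on the scale of classes considered. The loss from ignoring the incomplete cases, raised in [10], can affect the rate of convergence once positivity fails.

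Several questions remain. First, our constants come from a compactness argument and may be very large for a narrow window. Second, (2.3) is an infinite-dimensional optimization that uses the constants of the model, so computation and adaptation need further work. Finally, we do not treat polynomial error tails or errors whose scale depends on $X$.

## Appendix A. Proofs of technical results

We use three published results.

*Beurling's theorem* ([24], Chap. VII). Let $\nu$ be a finite complex measure on $\mathbb R$ with

$$\int_0^\infty\frac{-\log|\nu|([x,\infty))}{1+x^2}\,dx=\infty.$$

If the Fourier transform of $\nu$ vanishes on a set of positive Lebesgue measure, then $\nu=0$.

*The minimum modulus theorem* ([25], Chap. I, Thm. 11). Let $\Psi$ be holomorphic on $|w|\le2eR$, with $\Psi(0)=1$, and let $0<\xi\le3e/2$. On $|w|\le R$, outside discs whose radii sum to at most $4\xi R$,

$$\log|\Psi(w)|\ge-\Big(2+\log\frac{3e}{2\xi}\Big)\log\max_{|w'|\le2eR}|\Psi(w')|.$$

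*The maximal inequality* ([26], Thms. 2.6.7 and 2.14.1). For a suitably measurable VC-subgraph class with envelope $\Psi_0$,

$$\mathbb E\sup_\psi|(\mathbb P_n-\mathbb E)\psi|^2\le C\,\mathbb E\Psi_0^2/n,$$

where $\mathbb P_n$ is the sample average and $C$ depends only on the VC index.

All estimation errors below are bounded through suprema of empirical processes. The choice among minimizers is therefore immaterial, and expectations may be read as outer expectations.

### A.1. Auxiliary lemmas

Fix $\kappa\in(0,1/2)$, and put

$$\alpha=\min(1,\kappa a/4),\qquad\Omega(t)=\omega\big((|t|-1)_+\big)/8.$$

For real $H$ with $\int e^{a|y|}|H|<\infty$, define

$$N(H)=\sup_{|\operatorname{Im}z|\le\alpha}|\mathcal FH(z)|\,e^{\kappa\Omega(\operatorname{Re}z)}.$$

Since $\Omega(t)/|t|^{2/3}\to\infty$, Fourier inversion on the lines $\operatorname{Im}z=\pm\alpha$ gives

$$|H^{(j)}(y)|\le C_jN(H)e^{-\alpha|y|},\qquad j=0,1,2,\dots. \tag{A.1}$$

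**Lemma A.1.** *If $f\in\mathcal E$ and $|\operatorname{Im}z|\le a/2$, then $|\mathcal Ff(z)|\le Be^{-\omega(|\operatorname{Re}z|)/4}$.*

*Proof.* We have $|\mathcal Ff|\le B$ on $|\operatorname{Im}z|\le a$. Let $t\ge0$ and $0<s\le a/2$. In the strip $0<\operatorname{Im}z<a$, the harmonic measure of $[t,\infty)$ at $t+is$ is $(1-s/a)/2\ge1/4$. On this half-line, $|\mathcal Ff|\le Be^{-\omega(t)}$. The two-constants theorem gives the bound. The other quadrants are treated in the same way. ∎

In particular, $N(f)\le C$ and $N(p_E)\le C$. By (A.1), each derivative of $f$ and of $p_E$ is bounded by a constant in $L^1$ and in $L^\infty$. The same holds for every candidate triple.

**Lemma A.2.** *Assume (A3), and let $m(z)=\mathbb Ee^{izg(X)}$. For each $z$ with $|\operatorname{Im}z|\le1$, there is $r\in(0,\alpha]$ such that*

$$|m(\zeta)|\ge\exp\{-C(1+|z|)^{2/3}\}\qquad\text{whenever }|\zeta-z|=r.$$

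*Proof.* Put $\psi(\zeta)=e^{-i\zeta\theta_*}m(\zeta)$. Since $0\le g(X)-\theta_*\le2M$ almost surely, $|\psi|\le1$ in the upper half-plane, and $|\psi(\zeta)|\le e^{2M|\operatorname{Im}\zeta|}$ everywhere. Let $T=8+|z|$ and $R=\sqrt T$. By (A3),

$$\psi(iT)\ge e^{-1}c_0T^{-\ell}.$$

The Poisson integral of $-\log|\psi|$ over the line $\operatorname{Im}\zeta=R$, evaluated at $iT$, is at most $-\log\psi(iT)\le C\log T$. The integrand is nonnegative, and the Poisson kernel is at least $c/T$ on the segment $|\operatorname{Re}\zeta-\operatorname{Re}z|\le R$. This segment therefore contains a point $z_0$ with

$$-\log|\psi(z_0)|\le C(T/R)\log T=CR\log T.$$

Set $\Psi(w)=\psi(z_0+w)/\psi(z_0)$. Then $\log|\Psi|\le CR\log T$ on $|w|\le6eR$. The disc $|\zeta-z|\le\alpha$ lies in $|\zeta-z_0|\le3R$.

Apply the minimum modulus theorem with radius $3R$ and $\xi=\alpha/(48R)$. The diameters of the excluded discs sum to at most $\alpha/2$, so some circle $|\zeta-z|=r$ with $0<r\le\alpha$ avoids them. On that circle,

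$$\log|\psi|\ge-C\sqrt T\log^2T\ge-CT^{2/3}.$$

Finally, $|e^{i\zeta\theta_*}|\ge e^{-2M}$ there. ∎

By (A4), and because $p$ is bounded and has exponential tails, there is a constant $C_0$ such that both $\pi$ and $\pi p$ belong to

$$\mathcal W=\Big\{v:\ 0\le v\le C_0,\ \int_{-C_0}^{C_0}v\ge1/C_0\Big\}.$$

For $v\in\mathcal W$, write $K_vH(y)=\int_{-\infty}^yHv$.

**Lemma A.3.** *Assume (A2). For every $\vartheta>0$ there is $C_\vartheta<\infty$ such that*

$$\int(1+|y|)|H(y)|\,dy\le\vartheta N(H)+C_\vartheta\|K_vH\|_\gamma$$

*for all $v\in\mathcal W$ and all $H$ with $N(H)<\infty$.*

*Proof.* Suppose not. Then there are $v_k\in\mathcal W$ and $H_k$ with $N(H_k)=1$ and

$$\int(1+|y|)|H_k|>\vartheta+k\|K_{v_k}H_k\|_\gamma.$$

The left side is bounded by (A.1), so $\|K_{v_k}H_k\|_\gamma\to0$.

By (A.1) and the Arzelà–Ascoli theorem, a subsequence of $H_k$ converges to some $H$, locally uniformly and in $L^1((1+|y|)dy)$. The limit is nonzero and satisfies $|\mathcal FH(t)|\le e^{-\kappa\Omega(t)}$ for real $t$. Along a further subsequence, $v_k$ converges weak-$*$ in $L^\infty$ to some $v\in\mathcal W$.

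Then $K_{v_k}H_k\to K_vH$ pointwise and boundedly. Thus $K_vH=0$, and $Hv=0$ almost everywhere. So $H$ vanishes on a set of positive measure. On the other hand,

$$\int_x^\infty|\mathcal FH(t)|\,dt\le Ce^{-\kappa\Omega(x)/2}\qquad(x\ge0),$$

and $\int_0^\infty\Omega(x)(1+x^2)^{-1}dx=\infty$ by (A2). Beurling's theorem, applied to $\mathcal FH(t)\,dt$, gives $H=0$. This is a contradiction. ∎

For $v\in\mathcal W$, put $q^v(\theta)=\int f(y-\theta)v(y)\,dy$ and $\Gamma^v_\theta=K_v[f(\cdot-\theta)]/q^v(\theta)$. The functions $q$ and $\Gamma$ of Section 2.4 correspond to $v=\pi p$.

**Lemma A.4.** *Assume (A1) and (A2). For $v\in\mathcal W$ and $\theta,\theta'\in[-M,M]$, we have $c\le q^v(\theta)\le C$ and*

$$c|\theta-\theta'|\le\|\Gamma^v_\theta-\Gamma^v_{\theta'}\|_\gamma\le\|\Gamma^v_\theta-\Gamma^v_{\theta'}\|_\infty\le C|\theta-\theta'|.$$

*Each $\theta$-derivative of $\Gamma^v_\theta(y)$ is uniformly bounded.*

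*Proof.* For $H=f(\cdot-\theta)$ we have $N(H)\le C$, $\int H=1$ and $\|K_vH\|_\gamma\le q^v(\theta)\le C_0$. Lemma A.3 with small $\vartheta$ gives $q^v\ge c$. The upper bounds now follow from the integrability of the derivatives of $f$.

Next take

$$H=\frac{f(\cdot-\theta)}{q^v(\theta)}-\frac{f(\cdot-\theta')}{q^v(\theta')}.$$

Lemma A.1 gives $N(H)\le C|\theta-\theta'|$. Since $f$ is centered, $\int(y-\theta')H(y)\,dy=(\theta-\theta')/q^v(\theta)$. Hence $\int(1+|y|)|H|\ge c|\theta-\theta'|$. As $K_vH=\Gamma^v_\theta-\Gamma^v_{\theta'}$, Lemma A.3 with small $\vartheta$ proves the lower bound. ∎

### A.2. Proof of Theorem 2.2 and Corollary 2.3

Write $\eta=\eta_{\mathcal C}(\tilde P)$, and note that $\eta\le C$. Since $\kappa\in(0,1/2)$ is arbitrary, it suffices to obtain the exponent $1-2\kappa$.

For a complex measure $\nu$ on $\mathcal X$, let $\|\nu\|=\sup_{E\in\mathcal C}|\nu(E)|$. Put

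$$\nu_0=\tilde\Lambda-\Lambda,\qquad\nu_1=\tilde g\tilde\Lambda-g\Lambda,\qquad\Delta=\|\nu_0\|+\|\nu_1\|+\rho^2.$$

Let $m_E(z)=\int_Ee^{izg}d\Lambda$, so that $\mathcal Fp_E=m_E\mathcal Ff$ and $m=m_{\mathcal X}$.

*Step 1: linearization.* Suppose that $0\le\chi\le V$ has its level sets in $\mathcal C$, and let $\psi$ be continuously differentiable. Then

$$\psi(\chi)=\psi(0)+\int_0^V\psi'(t)1\{\chi>t\}\,dt.$$

Since $\mathcal C$ is closed under intersection,

$$\|\psi(\chi)\nu\|\le\Big(|\psi(0)|+V\sup_{[0,V]}|\psi'|\Big)\|\nu\|.$$

Thus multiplication by $u$ or $\tilde u$ has operator norm at most $C$. For $|\operatorname{Im}z|\le2$, multiplication by $e^{izu}=e^{iz\chi_1}e^{-iz\chi_2}$ has norm at most $C(1+|z|)^2$.

Let $w=\tilde u-u$ and $x=\|w\|_{L^2(\tilde\Lambda)}$. Then $\int w^2d\Lambda\le x^2+C\Delta$, and

$$\begin{aligned}x^2&=\int w(\tilde u-\tilde g)\,d\tilde\Lambda+\int w\,d(\nu_1-u\nu_0)+\int w(g-u)\,d\Lambda\\&\le\rho x+C\Delta+\rho(x^2+C\Delta)^{1/2}.\end{aligned}$$

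Hence $x^2\le C\Delta$, and so $\int(\tilde g-u)^2d\tilde\Lambda\le C\Delta$. Expanding both $e^{izg}$ and $e^{iz\tilde g}$ around $u$ gives

$$\tilde m_E(z)-m_E(z)=\int_Ee^{izu}\,d\{\nu_0+iz(\nu_1-u\nu_0)\}+O(|z|^2\Delta).$$

Therefore

$$|\tilde m_E(z)-m_E(z)|\le C(1+|z|)^3\Delta\qquad(E\in\mathcal C,\ |\operatorname{Im}z|\le2). \tag{A.2}$$

*Step 2: the marginal law.* The two distribution functions of $Y$ differ at $y$ by at most

$$\min(\eta,Ce^{-a|y|})\le C\eta^{1-\kappa}e^{-\kappa a|y|}.$$

Since $2\alpha\le\kappa a/2$, integration by parts gives

$$|\mathcal F(\tilde p-p)(z)|\le C|z|\eta^{1-\kappa}\qquad(|\operatorname{Im}z|\le2\alpha). \tag{A.3}$$

For real $z=t$, the left side is also at most $2Be^{-\omega(|t|)}$. Take the geometric mean of the two bounds with weights $1-\kappa$ and $\kappa$, and integrate over $t$. This yields

$$\|\tilde p-p\|_\infty\le C\eta^{1-2\kappa}. \tag{A.4}$$

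*Step 3: the error density.* Let $D=\mathcal F(\tilde f-f)$. Then

$$mD=\mathcal F(\tilde p-p)-(\tilde m-m)\mathcal F\tilde f.$$

Fix $z$ with $|\operatorname{Im}z|\le\alpha$, and put $t=\operatorname{Re}z$. The circle of Lemma A.2 lies in $|\operatorname{Im}\zeta|\le2\alpha$, and on it $\omega(|\operatorname{Re}\zeta|)/4\ge2\Omega(t)$. By (A.2), (A.3), Lemma A.1 and the maximum principle for $D$,

$$|D(z)|\le Ce^{C|t|^{2/3}}\big(\eta^{1-\kappa}+\Delta e^{-2\Omega(t)}\big).$$

Lemma A.1 also gives $|D(z)|\le2Be^{-2\Omega(t)}$. For nonnegative numbers, $\min(x_1+x_2,x_3)\le x_1^{1-\kappa}x_3^\kappa+x_2$. Hence

$$|D(z)|\le Ce^{C|t|^{2/3}-2\kappa\Omega(t)}\big(\eta^{1-2\kappa}+\Delta\big).$$

Since $\Omega(t)/|t|^{2/3}\to\infty$, it follows that $N(\tilde f-f)\le C(\eta^{1-2\kappa}+\Delta)$.

Let $H_E=\tilde p_E-p_E$. Its transform is $m_ED+(\tilde m_E-m_E)\mathcal F\tilde f$. Using (A.2) and Lemma A.1 again, we obtain

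$$N(\tilde f-f)+\sup_{E\in\mathcal C}N(H_E)\le C_1\big(\eta^{1-2\kappa}+\Delta\big). \tag{A.5}$$

*Step 4: the complete cases.* We have $\tilde p\,p_E-p\,\tilde p_E=p_E(\tilde p-p)-pH_E$. By (2.2) and (A.4),

$$\|K_{\pi p}H_E\|_\infty\le\eta+\|\tilde p-p\|_\infty\le C\eta^{1-2\kappa}.$$

Both error laws are centered, so $\int H_E=\nu_0(E)$ and $\int yH_E=\nu_1(E)$. Lemma A.3 and (A.5) now give

$$\Delta\le\rho^2+2\vartheta C_1\big(\eta^{1-2\kappa}+\Delta\big)+CC_\vartheta\,\eta^{1-2\kappa}.$$

The constant $C_1$ does not depend on $\vartheta$. Choosing $\vartheta=1/(4C_1)$, we obtain

$$\Delta\le C(\rho^2+\eta^{1-2\kappa}). \tag{A.6}$$

Together with (A.5) and (A.1), this proves the theorem.

For the corollary, let $\mathcal C$ consist of all measurable sets, and take $u=g$, $\tilde u=\tilde g$ and $\rho=0$. The function inside the expectation in (2.1) is bounded by $C$ and has mean zero under $\tilde O$. Hence $\eta\le Cd_{\rm TV}(O,\tilde O)$. Since $(\tilde g-g)\tilde\Lambda=\nu_1-g\nu_0$,

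$$d_{\rm TV}(P,\tilde P)\le|\nu_0|(\mathcal X)+\|f'\|_1\int|\tilde g-g|\,d\tilde\Lambda+\|\tilde f-f\|_1\le C\Delta+CN(\tilde f-f).$$

Now apply (A.5) and (A.6). ∎

### A.3. Proof of Theorem 2.4

For a general test class $\mathcal T$, let

$$Z_n=\sup_y\big|(\mathbb P_n-\mathbb E)1\{Y\le y\}\big|+\sup_{E\in\mathcal T,\,y}\big|(\mathbb P_n-\mathbb E)\,\delta1_E(X)1\{Y\le y\}\big|.$$

For a smooth function $\psi$,

$$\psi(Y)1\{Y\le y\}=\psi(y)1\{Y\le y\}-\int_{-\infty}^y\psi'(t)1\{Y\le t\}\,dt. \tag{A.7}$$

Apply this with $\psi=\tilde p$ and $\psi=\tilde p_E$. It shows that $|Q_n(\tilde P)-\eta_{\mathcal T}(\tilde P)|\le CZ_n$ for all candidates simultaneously. Since $\eta_{\mathcal T}(P)=0$,

$$\eta_{\mathcal T}(\hat P)\le CZ_n+n^{-1}. \tag{A.8}$$

When $\mathcal T$ is the class of intervals, the maximal inequality gives $\mathbb EZ_n^2\le C/n$. By the Jordan decomposition, Theorem 2.2 applies with $\mathcal C=\mathcal T$ and $\rho=0$. Jensen's inequality completes the proof. ∎

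### A.4. Proof of Theorem 2.5

*Step 1: the estimated weights and curve.* Choose $u,\tilde u\in\mathcal G_{\rho_n}$ that approximate the regression functions of $P$ and $\hat P$ as in (A5). Let $\mathcal C\subset\mathcal T$ consist of the sets $\{u\in I,\ \tilde u\in I'\}$. This class is closed under intersection, and $u,\tilde u$ are $\mathcal C$-regular with $V=2M$. Put

$$e_n=\rho_n^2+(Z_n+n^{-1})^{1-\kappa}.$$

Note that $Z_n\le Ce_n$ and $e_n\le C$. Theorem 2.2 and (A.8) give

$$\|\hat f-f\|_\infty+\|\hat f'-f'\|_\infty+\|\hat p-p\|_\infty\le Ce_n. \tag{A.9}$$

Consider the numerator in (2.5), divided by $n$. By (A.9), and by (A.7) applied to $f(\cdot-\theta)$ and $f'(\cdot-\theta)$, it and its $\theta$-derivative are uniformly within $Ce_n$ of $G_\theta(y)$ and $\partial_\theta G_\theta(y)$. The denominator is the case $y=\infty$. Since $q\ge c$, whenever $e_n$ is below a small constant we have

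$$\sup_{\theta,y}\Big(|\hat\Gamma_\theta(y)-\Gamma_\theta(y)|+|\partial_\theta\hat\Gamma_\theta(y)-\partial_\theta\Gamma_\theta(y)|\Big)\le Ce_n. \tag{A.10}$$

For each pair of net elements, the sets defining $Z_n$ form a VC class whose index is bounded by an absolute constant. The maximal inequality, the bounded differences inequality and a union bound over pairs give

$$\mathbb EZ_n^2\le C(1+\log|\mathcal G_{\rho_n}|)/n\le Cr_n^{2+b/2}.$$

Choose $\kappa$ so small that $(1-\kappa)(2+b/2)\ge2$. Then $\mathbb Ee_n^2\le Cr_n^2$.

*Step 2: least squares.* Let $L(\theta)=W\|1\{Y\le\cdot\}-\Gamma_\theta\|_\gamma^2$, and define $\hat L$ in the same way with $\hat W$ and $\hat\Gamma$. For $u\in\mathcal G_{r_n}$, put

$$U_u=L(u(X))-L(g(X)),\qquad\hat U_u=\hat L(u(X))-\hat L(g(X)).$$

By (2.4), $\mathbb EU_u=\int q(g)\|\Gamma_u-\Gamma_g\|_\gamma^2\,d\Lambda$. Writing $\|\cdot\|_2$ for the norm of $L^2(\Lambda)$, Lemma A.4 gives

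$$2c_1\|u-g\|_2^2\le\mathbb EU_u\le C\|u-g\|_2^2,\qquad|U_u|\le C|u-g|(X).$$

Let $U_u^\pm=U_u\pm c_1(u-g)^2(X)$. These variables are bounded. Their means lie between $c_1\|u-g\|_2^2$ and $C\|u-g\|_2^2$, and their second moments are at most $C$ times their means. By Bernstein's inequality and a union bound,

$$\Xi_n=\max_{u,\pm}\Big(|(\mathbb P_n-\mathbb E)U_u^\pm|-\tfrac12\mathbb EU_u^\pm\Big)_+$$

satisfies $\mathbb E\Xi_n\le C(1+\log|\mathcal G_{r_n}|)/n\le Cr_n^2$.

Suppose that $e_n$ is small enough for (A.10). Then $|\partial_\theta(\hat L-L)|\le Ce_n$, so

$$|\hat U_u-U_u|\le Ce_n|u-g|(X)\le c_1(u-g)^2(X)+Ce_n^2.$$

Choose $u_0\in\mathcal G_{r_n}$ with $\|u_0-g\|_2\le r_n$. By (2.6), $\mathbb P_n\hat U_{\hat g}\le\mathbb P_n\hat U_{u_0}$. It follows that $\mathbb P_nU_{\hat g}^-\le\mathbb P_nU_{u_0}^++Ce_n^2$, and hence

$$\|\hat g-g\|_2^2\le C(r_n^2+e_n^2+\Xi_n).$$

If $e_n$ is not small, this inequality holds because $|\hat g-g|\le2M$. Taking expectations proves the theorem. ∎

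### A.5. Proof of Theorem 2.6

Here $\mathcal T$ is the class of intervals. Inequalities (A.9) and (A.10) hold with $e_n=(Z_n+n^{-1})^{1-\kappa}$. We choose $\kappa$ so small that $e_n=o_{\mathbb P}(h^\beta)$.

*Step 1: detection.* Given $X=x$, a case is complete with probability $q^\pi(g(x))\ge c$. Its response then has distribution function $\Gamma^\pi_{g(x)}$.

Work on the event $Z_n\le n^{-3/8}$, whose probability tends to one uniformly. For each cell containing no jump point, and each $x$ in that cell,

$$\|\hat F_k-\Gamma^\pi_{g(x)}\|_\infty\le C(k_nZ_n+k_n^{-1})\le Cn^{-1/8}. \tag{A.11}$$

Let $n$ be large. By Lemma A.4, $k$ is flagged if $I_k$ contains a jump point. It is not flagged if none of $I_{k-1},I_k,I_{k+1}$ contains one. The runs therefore correspond one to one to the jumps, and each has at most three cells. In particular, $\hat J=J$.

*Step 2: location.* Consider the run containing $s_j$. By (A.11) and Lemma A.4, the quantity $\sigma(\Gamma^\pi_{g(x)}(y^*)-\mu^*)$ is at least $c$ for $x\in R$ to the left of $s_j$. It is at most $-c$ for $x\in R$ to the right. Thus

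$$S(s)-S(s_j)\le-cn|s-s_j|+2\xi(|s-s_j|),$$

where

$$\xi(r)=n\sup_{I,\,y}\big|(\mathbb P_n-\mathbb E)\,\delta1\{X\in I,\ Y\le y\}\big|$$

and $I$ ranges over the subintervals of $[s_j-r,s_j+r]$. The maximal inequality gives $\mathbb E\xi(r)^2\le Cnr$.

If $2^l<n|\hat s_j-s_j|\le2^{l+1}$, then $\xi(2^{l+1}/n)\ge c2^l$. By Chebyshev's inequality, this has probability at most $C2^{-l}$. Summing over large $l$, and using $J\le1/c_0$, we obtain

$$\tau:=\max_j|\hat s_j-s_j|=O_{\mathbb P}(n^{-1}).$$

*Step 3: local fits.* We may assume that $\tau\le h$. Fix $x_0\in[0,1]$, and let $\mathbf b(t)$ be the vector of powers $((t-x_0)/h)^l$, $0\le l<\lceil\beta\rceil$. For an interval $I\subset[x_0-2h,x_0+2h]\cap[0,1]$ of length $h$, put

$$\hat\Sigma=h^{-1}\mathbb P_n\big[\hat W1_I(X)\mathbf b(X)\mathbf b(X)^\top\big],\qquad\hat{\mathbf r}(y)=h^{-1}\mathbb P_n\big[\hat W1_I(X)\mathbf b(X)1\{Y\le y\}\big].$$

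Then $\hat A_x(y)=\mathbf b(x)^\top\hat\Sigma^{-1}\hat{\mathbf r}(y)$. Define $\Sigma$ and $\mathbf r(y)$ by replacing $\hat W$ with $W$ and $\mathbb P_n$ with $\mathbb E$. By (A6) and Lemma A.4, the eigenvalues of $\Sigma$ lie in $[c,C]$.

Apply the maximal inequality, with envelope $C1\{|X-x_0|\le2h\}$, to these averages with the true weights and to the envelope itself. Together with (A.9), this gives, simultaneously for all such $I$,

$$\|\hat\Sigma-\Sigma\|+\sup_y\|\hat{\mathbf r}(y)-\mathbf r(y)\|\le C\{e_n+\zeta(x_0)\},\qquad\mathbb E\zeta(x_0)^2\le\frac C{nh}, \tag{A.12}$$

where $\zeta(x_0)$ is the supremum of the centered averages concerned.

Now let $x\in I\subset[\hat s_j,\hat s_{j+1}]$. Let $g_j$ be the continuous extension of $g$ from $(s_j,s_{j+1})$ to its closure, and let $x'$ be the point of that closure nearest to $x$. By Lemma A.4, the function $t\mapsto\Gamma_{g_j(t)}(y)$ has bounded $\beta$-Hölder norm, uniformly in $y$. Write its Taylor polynomial at $x'$ as $\mathbf c(y)^\top\mathbf b(t)$, so that $\|\mathbf c(y)\|\le C$.

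The part of $I$ outside $[s_j,s_{j+1}]$ has length at most $2\tau$, and $|x-x'|\le\tau$. By (2.4),

$$\|\mathbf r(y)-\Sigma\mathbf c(y)\|+\big|\mathbf c(y)^\top\mathbf b(x)-\Gamma_{g_j(x')}(y)\big|\le C(h^\beta+\tau/h).$$

If $e_n+\zeta(x_0)$ is below a small constant, this and (A.12) give

$$\|\hat A_x-\Gamma_{g_j(x')}\|_\infty\le C\{h^\beta+\tau/h+e_n+\zeta(x_0)\}.$$

Let $\hat\theta$ be the grid minimizer of $\|\hat A_x-\hat\Gamma_\theta\|_\gamma$. By (A.10) and Lemma A.4,

$$|\hat\theta-g_j(x')|\le C\{h^\beta+\tau/h+e_n+\zeta(x_0)\}. \tag{A.13}$$

If $e_n+\zeta(x_0)$ is not small, (A.13) holds trivially.

For the two estimates defining $\hat d_j$, use (A.13) with $x_0=s_j$. Since $(nh)^{-1}=h^{2\beta}$ and $g$ is Lipschitz on each piece, we get $\hat d_j-d_j=O_{\mathbb P}(h^\beta)$.

For the curve, use $x_0=x$. We have $g_j(x')=g(x)$ outside a set of length at most $J\tau$. Hence

$$\|\check g-g\|_{L^2[0,1]}^2\le C\Big\{\tau+h^{2\beta}+(\tau/h)^2+e_n^2+\int_0^1\zeta(x)^2dx\Big\}=O_{\mathbb P}(h^{2\beta}).$$

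All the bounds used are uniform over the model. ∎

### A.6. Proof of Theorem 2.7

We use the infinite convolution of Ingham [27]. For each $j\ge0$, take $n_j=\lceil\omega(2^{j+1})\rceil$ independent uniform variables on $[-e2^{-j},e2^{-j}]$. Convergence of the integral implies $\sum_jn_j2^{-j}<\infty$. The sum of all these variables is therefore bounded and symmetric. For $2^j\le|t|<2^{j+1}$, its characteristic function has modulus at most $e^{-n_j}\le e^{-\omega(|t|)}$.

Add an independent uniform variable on a sufficiently long symmetric interval. The resulting density $k$ is symmetric and compactly supported, and $|\mathcal Fk(t)|\le Ce^{-\omega(|t|)}$. It is a positive constant on $|y|\le1+|d-\tilde d|/2$.

Let $\mu_d$ be the law of $g_d(X)$, which puts mass $1/2$ at each of $\pm d/2$. Set

$$f=k*\mu_{\tilde d},\qquad\tilde f=k*\mu_d.$$

Both densities belong to $\mathcal E(\omega,a,B)$ for large $B$. In both models, $Y$ has density $k*\mu_d*\mu_{\tilde d}$, so the incomplete cases have the same subdensity. For $|y|\le1$,

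$$f(y\mp d/2)-\tilde f(y\mp\tilde d/2)=\frac12\Big\{k\Big(y\mp\frac{d-\tilde d}2\Big)-k\Big(y\pm\frac{d-\tilde d}2\Big)\Big\}=0.$$

So the complete cases have the same subdensity too. Finally, $f(y\mp d/2)\ge k(0)/2$ on $[-1,1]$, which gives $\mathbb P(\delta=1)>0$. ∎

### A.7. Proof of Theorem 2.8

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $D_0=d_0/2-1$. By the condition on $\kappa$, we can choose $A_0$ with $D_0^{-2}<A_0<2\kappa/\lambda^2$. Set

$$s=n^{-\kappa},\qquad T=A_0\log n,\qquad w_n=s\sqrt T\,e^{T\lambda^2/2}.$$

Then $w_n\to0$. Define

$$\psi(z)=z-s\{2\Phi(\sqrt Tz)-1\},\qquad\tilde f=(\phi\circ\psi)\,\psi'.$$

For large $n$, the map $\psi$ is an odd increasing bijection of $\mathbb R$. Thus $\tilde f$ is a symmetric probability density.

The function $\psi$ is entire, and on $|\operatorname{Im}z|\le\lambda$ it satisfies $|\psi(z)-z|+|\psi'(z)-1|\le Cw_n$. Hence, on this strip,

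$$|\tilde f(z)-\phi(z)|\le Cw_ne^{-(\operatorname{Re}z)^2/4}.$$

Shifting the contour gives

$$|\mathcal F(\tilde f-\phi)(t)|\le Cw_ne^{-\lambda|t|}\le Cw_ne^{-\omega(|t|)}.$$

Also $\int e^{a|y|}|\tilde f-\phi|\le Cw_n$. So $\tilde f\in\mathcal E(\omega,a,B)$ for large $n$.

Compare the models $(g_{d_0},\phi)$ and $(g_{d_0+2s},\tilde f)$. For $|y|\le1$, the point $z=y-d_0/2-s$ satisfies $z\le-D_0$. Therefore

$$\psi(z)=y-d_0/2+O(e^{-TD_0^2/2}),\qquad\psi'(z)=1+O(e^{-TD_0^2/2}).$$

By symmetry, for all $x\in[0,1]$ and $|y|\le1$,

$$\big|\tilde f(y-g_{d_0+2s}(x))-\phi(y-g_{d_0}(x))\big|\le Ce^{-TD_0^2/2}.$$

In the first model, $\phi(y-g_{d_0}(x))$ is bounded below on this set, and $\mathbb P(\delta=0)$ is positive. The chi-square divergence between the two laws of $(\delta,\delta X,\delta Y)$ is thus at most $Ce^{-TD_0^2}=o(1/n)$. The total variation distance between the laws of the two samples tends to zero.

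The two values of $d$ differ by $2s$. For any estimator $\hat d$, the two probabilities of $|\hat d-d|\ge s$ therefore sum to at least $1-o(1)$, uniformly in $\hat d$. This proves the theorem. ∎
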